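# Exact Local State Transformation Is Undecidable, Even for Classical States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal correlation gives a computable necessary condition for turning arbitrarily many copies of one bipartite state into another by local operations. We show that no algorithm can extend it to a necessary and sufficient condition, even for classical states. For every rational $0<\mu_0<1$ there is a fixed finite distribution $P$, with maximal correlation $\mu_0$, for which it is undecidable whether a given rational $16\times16$ distribution can be generated exactly from finitely many copies of $P$. It is also undecidable whether the target can be generated with error tending to zero. The error gap in the known algorithms for non-interactive simulation therefore cannot be removed.

## I. Introduction

Suppose that Alice and Bob hold as many copies of a state $\rho_{AB}$ as they like, and wish to produce a state $\sigma_{EF}$ without communicating. The question is whether there are a number $n$ and local channels $\Phi,\Psi$ with
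$$\Phi\otimes\Psi(\rho_{AB}^{\otimes n})=\sigma_{EF}.\tag{1}$$
Beigi [1], extending a classical result of Witsenhausen [2], showed that (1) implies $\mu(\rho_{AB})\ge\mu(\sigma_{EF})$, where $\mu$ is the maximal correlation. Further necessary conditions come from hypercontractivity [3, 4] and from other maximal correlation coefficients [5]. One may hope that enough conditions of this kind would settle (1), at least in the classical case.

There is some evidence for this hope. Ghazi, Kamath and Sudan [6], for binary targets, and De, Mossel and Neeman [7], for all finite targets, gave algorithms for the classical problem *with a gap*. Given $\epsilon>0$, these distinguish targets that can be generated with error $\epsilon$ from targets that need a constant factor more error. Qin and Yao [8] obtained such an algorithm for noisy maximally entangled states, and listed the decidability of local state transformation as an open problem. A secure variant of the classical problem is decidable even without a gap [9].

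We show that the classical problem without a gap is undecidable. We construct one distribution $P$, and for each Turing machine $T$ a distribution $Q_T$ of two four-bit strings, with $\mu(Q_T)=\mu(P)<1$. If $T$ accepts, then $Q_T$ can be generated exactly from copies of $P$. If $T$ runs forever, then it can be generated with arbitrarily small error but not exactly. If $T$ rejects, then the error is at least a positive constant depending on $T$.

The main tool is maximal correlation itself. When its data processing inequality is almost tight, both parties must be reading essentially one sample. We use this repeatedly to force a protocol to spell a word, and once more to impose equations on that word without writing the word in the target.

## II. Equality in the data processing inequality

From now on all states are distributions on finite sets $\mathcal X\times\mathcal Y$, and symbols of probability zero are deleted. For such states the channels in (1) may be taken to be stochastic maps, since their inputs and outputs can be dephased. Let $\mathcal S(P)$ be the set of distributions that can be generated exactly from finitely many copies of a source $P$, and let $\overline{\mathcal S}(P)$ be its closure for each pair of output alphabets.

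The maximal correlation $\mu(P)$ is the largest correlation coefficient between a function of $X$ and a function of $Y$. It satisfies $\mu(P\otimes P')=\max\{\mu(P),\mu(P')\}$.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent pairs, each of maximal correlation at most $\nu$. A function $F$ of the $X_i$ has an orthogonal decomposition $F=\sum_I F_I$, where $F_I$ depends only on the coordinates in $I$ and has mean zero in each of them. Decompose a function $G$ of the $Y_i$ in the same way. As Schmidt coefficients multiply under tensor products [1, Theorems 1 and 2],
$$|\mathrm{Cov}(F,G)|\le\sum_{I\neq\emptyset}\nu^{|I|}\|F_I\|_2\|G_I\|_2.\tag{2}$$

The next lemma is a form of the Friedgut–Kalai–Naor theorem [10]; see [11] for general product spaces. Combining that theorem with an eigenvalue bound is an idea of Alon, Dinur, Friedgut and Sudakov [12]. We include a proof because we need uniformity in the underlying distributions.

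**Lemma 1.** *Fix $0<\nu<1$. Consider a sequence of product spaces as above, with $\{0,1\}$-valued functions $F,G$ whose variances are bounded away from zero and whose correlation coefficient tends to $\nu$ in absolute value. Then in each space there is a coordinate $i$ such that*
$$\|F-\mathbb E[F|X_i]\|_2\to0,\qquad \|G-\mathbb E[G|Y_i]\|_2\to0.$$

**Proof:** For $I\ne\emptyset$ put $a_I=\|F_I\|_2/\sqrt{\mathrm{Var}F}$ and $b_I=\|G_I\|_2/\sqrt{\mathrm{Var}G}$. By (2), the absolute correlation is at most
$$\nu-\frac\nu2\sum_I(a_I-b_I)^2-\sum_I(\nu-\nu^{|I|})a_Ib_I.$$
So both sums tend to zero, and hence $\epsilon:=\sum_{|I|\ge2}\|F_I\|_2^2\to0$. It suffices to find $i$ with $a_{\{i\}}\to1$.

Split Alice's coordinates into two groups $\xi,\zeta$, and let $\xi',\zeta'$ be independent copies. Put $\phi=\mathbb E[F|\xi]$ and $\chi=\mathbb E[F|\zeta]$, so that $\|F-\phi-\chi+\mathbb EF\|_2\le\sqrt\epsilon$. Since $F$ is Boolean,
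$$|F(\xi,\zeta)-F(\xi',\zeta)|\,|F(\xi,\zeta)-F(\xi,\zeta')|\le|F(\xi,\zeta)-F(\xi',\zeta)-F(\xi,\zeta')+F(\xi',\zeta')|.$$
The right side has mean at most $4\sqrt\epsilon$. The factors on the left are within $2\sqrt\epsilon$, in mean, of $|\phi(\xi)-\phi(\xi')|$ and $|\chi(\zeta)-\chi(\zeta')|$. All four quantities are at most $1$. Therefore
$$4\,\mathrm{Var}\phi\,\mathrm{Var}\chi\le\mathbb E|\phi(\xi)-\phi(\xi')|\;\mathbb E|\chi(\zeta)-\chi(\zeta')|\le8\sqrt\epsilon.$$
Let $v_i=\|F_{\{i\}}\|_2^2$ and $v=\sum_iv_i=\mathrm{Var}F-\epsilon$. Averaging over a uniformly random split gives
$$v\,(v-\max_iv_i)\le\sum_{i\ne j}v_iv_j\le8\sqrt\epsilon.$$
Thus $\max_iv_i=\mathrm{Var}F-o(1)$. $\square$

Private randomness is covered by the lemma, as an extra pair with one constant component. Applying the lemma to a constant sequence shows that exact equality forces exact dependence on one coordinate.

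## III. Exclusive events

Let $P$ be a product of finitely many sources, and suppose that the parties receive finitely many independent samples of its factors. Call $[0,1]$-valued functions $f$ of Alice's data and $g$ of Bob's data *exclusive* if $fg=0$ with probability one. Define
$$\mathcal R(P)=\{(\mathbb Ef,\mathbb Eg): f,g\text{ exclusive}\}\subseteq[0,1]^2.$$
This set contains the points $(\alpha,0)$ and $(0,\beta)$, and is closed under decreasing either coordinate within the square. We denote its closure by $\overline{\mathcal R}(P)$.

For the case of vanishing error, and only there, we need the removal lemma of Friedgut and Regev [13]. It concerns a symmetric distribution $H$ on a finite set $\mathcal V\times\mathcal V$ whose Markov chain is irreducible and aperiodic. For every $\epsilon>0$ there is $\delta>0$, independent of $n$, such that any $Z\subseteq\mathcal V^n$ with $H^{\otimes n}(Z\times Z)\le\delta$ has a subset $Z'$ with $H^{\otimes n}(Z'\times Z')=0$ for which $Z\setminus Z'$ has stationary measure at most $\epsilon$.

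**Lemma 2.** *Suppose that $\mu(P)<1$. If a sequence of $[0,1]$-valued local functions satisfies $\mathbb Efg\to0$ and $(\mathbb Ef,\mathbb Eg)\to z$, then $z\in\overline{\mathcal R}(P)$.*

**Proof:** Let $\mathcal V=\mathcal X\times\mathcal Y$, and let $H$ be the law of $((x,y'),(x',y))$ for independent samples $(x,y),(x',y')$ of $P$. It is symmetric and has maximal correlation less than $1$, so the removal lemma applies.

Fix $\epsilon>0$ and put $\mathcal A=\{f\ge\epsilon\}$, $\mathcal B=\{g\ge\epsilon\}$ and $Z=\mathcal A\times\mathcal B$. Then $H^{\otimes n}(Z\times Z)=P^{\otimes n}(\mathcal A\times\mathcal B)^2\to0$. So eventually we obtain $Z'$ as above by removing measure at most $\epsilon^2$.

Call $x\in\mathcal A$, or $y\in\mathcal B$, good if its section of $Z$ lost measure at most $\epsilon$. On each side the remaining elements have measure at most $\epsilon$. If the two good sets are not exclusive, there are good $x,y$ with $P^{\otimes n}(x,y)>0$, and then the sections of $Z'$ at $y$ and at $x$ are exclusive. Either way, $\mathcal R(P)$ contains a point that dominates $(\mathbb Ef-2\epsilon,\mathbb Eg-2\epsilon)$. $\square$

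Fix an integer $k\ge5$, and put $c=2^{-k}$, $\gamma=c/2$ and $\mathbf c=(c,c)$. On $\mathbb R^2$ we use the maximum norm.

Call a source *$\theta$-sparse* if each alphabet has a set of *active* symbols, of marginal probability at most $\theta$, such that every pair containing an inactive symbol has positive probability. The following bound has the same form as Seymour's inequality for incomparable families of sets [14].

**Lemma 3.** *If all factors of $P$ are $c$-sparse, then $\alpha^{1/k}+\beta^{1/k}\le1$ for all $(\alpha,\beta)\in\overline{\mathcal R}(P)$.*

**Proof:** It suffices to treat $\mathcal R(P)$, by induction on the number of samples. With no samples, $\alpha\beta=0$.

Otherwise condition on one sample, and let $a_x^k$ and $b_y^k$ be the conditional means of $f$ and $g$. By induction, $a_x+b_y\le1$ whenever $x$ or $y$ is inactive. Let $a$ be the maximum of $a_x$ over inactive $x$, and $a'$ its maximum over all $x$. Then
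$$a_x\le a+(a'-a)\mathbf 1[x\text{ active}],\qquad b_y\le1-a'+(a'-a)\mathbf 1[y\text{ active}].$$
Both indicators have $L^k$ norm at most $1/2$. Taking $L^k$ norms and adding gives the claim. $\square$

Define
$$h(d)=\min\{d_1+\gamma d_2,\ d_2+\gamma d_1\}.$$
This function is increasing in each coordinate, positively homogeneous and $2$-Lipschitz. Under the assumption of Lemma 3,
$$h(z-\mathbf c)\le-\gamma\|z-\mathbf c\|\qquad\text{for all }z\in\overline{\mathcal R}(P).\tag{3}$$
Indeed, the curve $\alpha^{1/k}+\beta^{1/k}=1$ lies below its chords from $\mathbf c$ to $(1,0)$ and to $(0,1)$. So if $d=z-\mathbf c$ has $d_1\ge0$, then $d_2\le-cd_1$, and $d_2+\gamma d_1\le\min\{d_2/2,-\gamma d_1\}$. The case $d_2\geq0$ is symmetric, and (3) is clear when both coordinates are negative.

We also need a slight enlargement of the positive quadrant. For $t\ge0$ put $\psi(t)=\gamma\min\{t,t^{k-1}\}$, and define the closed set
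$$\mathcal C=\{d:d_1\ge0,\ d_2\ge-\psi(d_1)\}\cup\{d:d_2\ge0,\ d_1\ge-\psi(d_2)\}.$$

**Lemma 4.** *The set $\mathcal C$ has the following properties.*

*(a) If $d\in\mathcal C$, then $h(d)\ge0$ and $d_1+d_2\ge\|d\|/2$.*

*(b) It is closed under addition and under multiplication by scalars at least $1$.*

*(c) Let $L\ge1$ and $D=\mathrm{diag}(r_1,r_2)$, where $r_1,r_2>0$ and $(L\max r_i)^{k-1}\le\min r_i$. If $\|d\|\le L$ and $Dd\in\mathcal C$, then $d\in\mathcal C$.*

**Proof:** (a) This follows from $\psi(t)\le\gamma t$.

(b) Since $\psi(t)/t$ is nondecreasing, each half of $\mathcal C$ is closed under both operations. It remains to add $(t,-\psi(t))$ and $(-\psi(t'),t')$, where by symmetry $t\ge t'$. Put $t''=t-\psi(t')\ge0$. As $\psi$ is $1$-Lipschitz, $\psi(t)-\psi(t'')\le\psi(t')\le t'$. So the sum $(t'',t'-\psi(t))$ lies in $\mathcal C$.

(c) By symmetry assume that $d_1\ge0$ and $r_2d_2\ge-\psi(r_1d_1)$. Then $d_2\ge-\gamma(d_1/L)^{k-1}\ge-\psi(d_1)$. $\square$

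A *branching map* is an affine map $S(z)=b+Dz$ from $[0,1]^2$ into $[c/2,c]^2$, where $D=\mathrm{diag}(r_1,r_2)$ and $r_1,r_2$ are both positive or both zero.

The associated *branching source* has alphabets $\{0,1,*\}$. Alice's marginal $P_X$ gives probability $b_1$ to $1$ and $r_1$ to $*$. Bob's marginal $P_Y$ gives them $b_2$ and $r_2$. Writing $\delta_x$ for a point mass, the joint law is
$$P_X\otimes P_Y-\sum_{(x,y)\in\{(1,1),(1,*),(*,1)\}}P_X(x)P_Y(y)\,(\delta_x-\delta_0)\otimes(\delta_y-\delta_0).$$
The three listed pairs have probability zero, and all other pairs have positive probability. So the source is $c$-sparse, with $0$ as the inactive symbol.

A function $\phi$ of variance $1$ satisfies $|\phi(x)-\phi(0)|^2\le2/P_X(x)$, and similarly for Bob. Hence each term in the sum contributes at most $2c$ to a correlation coefficient, and a branching source has maximal correlation at most $6c$.

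If this source is a factor of $P$, then
$$S(\mathcal R(P))\subseteq\mathcal R(P).\tag{4}$$
To see this, each party reads a fresh sample, outputs it if it is $0$ or $1$, and uses a given exclusive strategy if it is $*$. The next theorem says that near $\mathbf c$ little else is possible.

**Theorem 5.** *There is $0<\eta<1$, depending only on $k$, with the following property. Let $P$ be a finite product of branching sources and $c/2$-sparse sources. Every $z\in\overline{\mathcal R}(P)$ with $\|z-\mathbf c\|<\eta$ can be written as*
$$z=S(z_*)-p,\qquad z_*\in\overline{\mathcal R}(P),\quad p\in\mathcal C,$$
*where $S$ is the map of a branching factor. If $z\in\mathcal R(P)$ is obtained from $n$ samples, then $n\geq1$ and $z_*$ can be obtained from $n-1$ samples.*

**Proof:** For a fixed $P$, the statement about the closure follows from the one about $\mathcal R(P)$ by compactness. So consider any sequence of sources $P$ and exclusive pairs $f,g$ with $z=(\mathbb Ef,\mathbb Eg)\to\mathbf c$. It suffices to show that the decomposition eventually exists.

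The indicators $F=\mathbf 1[f>0]$ and $G=\mathbf 1[g>0]$ are exclusive. Their pair of means dominates $z$, so it also tends to $\mathbf c$ by (3). By Lemma 4(b) we may therefore assume that $f=F$ and $g=G$.

We temporarily change the joint law of each sample while keeping its marginals. Let $q_1,q_2\le c$ be the probabilities that its two symbols are active. Make these two events disjoint, and let each party draw its symbol independently, conditioned on being active or inactive. This can only shrink the support, so $F,G$ remain exclusive. Under the new law,
$$\mathrm{Cov}(\phi(X),\chi(Y))=-q_1q_2\,\Delta\phi\,\Delta\chi,\qquad \Delta\phi=\mathbb E[\phi|\text{active}]-\mathbb E[\phi|\text{inactive}].$$
Thus every sample has maximal correlation at most $\nu=c/(1-c)$. The correlation coefficient of $F$ and $G$ tends to $-\nu$.

Let $i$ be the coordinate given by Lemma 1. Put $\phi=\mathbb E[F|X_i]$ and $\chi=\mathbb E[G|Y_i]$, which depend only on the marginals. Since $\mathrm{Cov}(F,G)\to-c^2$, we have $q_1q_2\Delta\phi\Delta\chi\to c^2$. Hence $q_1,q_2\to c$ and $|\Delta\phi|,|\Delta\chi|\to1$. In particular, sample $i$ eventually comes from a branching source, with some map $S(z)=b+Dz$.

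Both $\Delta\phi$ and $\Delta\chi$ are eventually positive, because the means tend to $c<1-c$. As $b_1,b_2\ge c/2$, we conclude that
$$\epsilon_1:=1-\phi(1)\to0,\qquad\epsilon_2:=1-\chi(1)\to0.$$

Now return to the original law. The pairs $(1,0)$ and $(0,1)$ have positive probability, so Lemma 3 gives $\chi(0)\le\epsilon_1^k$ and $\phi(0)\le\epsilon_2^k$. If $D\ne0$, the pair $(*,*)$ has positive probability, so $z_*=(\phi(*),\chi(*))$ is obtained from the other $n-1$ samples. If $D=0$, take $z_*=0$. In both cases, coordinatewise,
$$S(z_*)-z\ \ge\ (b_1\epsilon_1,-\epsilon_1^k)+(-\epsilon_2^k,b_2\epsilon_2).$$
For small $\epsilon$ we have $\epsilon^k\le\psi(c\epsilon/2)$. So both vectors on the right eventually lie in $\mathcal C$, and so does $S(z_*)-z$. $\square$

## IV. Encoding words

In this section we show that $\mathcal R(P)$ can be made to touch a reflected copy of itself exactly in a set that encodes words. The encoding of Post's correspondence problem by contracting affine maps goes back to Dube [15].

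Let $\Sigma=\{1,\dots,m\}$ be a set of tiles. Each tile $a$ carries two words $\mathrm{top}(a)$ and $\mathrm{bot}(a)$ over $\Gamma=\{1,\dots,m'\}$, of lengths between $1$ and $3$. Extend both maps by concatenation to finite and infinite words.

For an integer $B>\max\{m,m'\}+1$, put $\mathrm{val}(x_1x_2\cdots)=\sum_ix_iB^{-i}$. On finite and infinite words over either alphabet, this map is injective, takes values in $[0,1)$ and preserves lexicographic order.

Let $y_{j,a}=\mathrm{bot}(a)$ for $j=1,2$ and $y_{j,a}=\mathrm{top}(a)$ for $j=3,4$. With $\mathbf e=(1,-1)$, define maps of the plane by
$$A_{j,a}(\xi)=a\mathbf e-\mathbf 1[j\text{ even}]\,(0,\mathrm{val}(y_{j,a}))+D_{j,a}\xi,\qquad D_{j,a}=\mathrm{diag}(B^{-1},B^{-|y_{j,a}|}).$$
We use $a=0$ as an end marker, with $A_{j,0}=0$ and $D_{j,0}=0$.

For a finite word $w$ put $K_j(w)=A_{j,w_1}\circ\dots\circ A_{j,w_n}(0)$, and for an infinite word take the limit. Then $K_j(w)=(B\,\mathrm{val}(w),L_j(w))$, where
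$$L_1(w)-L_2(w)=\mathrm{val}(\mathrm{bot}(w)),\qquad L_3(w)-L_4(w)=\mathrm{val}(\mathrm{top}(w)).\tag{5}$$

**Theorem 6.** *There are a base $B$ as above, a product $P'$ of rational branching sources, and maps $U_j,V_j$ ($1\le j\le4$) of the form $\xi\mapsto o+t\xi$, with $o$ and $t\ne0$ rational, such that the following holds. For every $c/2$-sparse source $P_0$, with $P=P_0\otimes P'$:*

*(a) $U_j\xi$ and $V_j\xi$ both lie in $\mathcal R(P)$ if and only if $\xi=K_j(w)$ for a finite word $w$.*

*(b) They both lie in $\overline{\mathcal R}(P)$ if and only if $\xi=K_j(w)$ for a finite or infinite word $w$.*

*Moreover, $U_j\xi,V_j\xi\in[0,1]^2$ whenever $\|\xi\|\le m+1$.*

**Proof:** Choose a rational $\delta>0$ with $24(m+1)\delta<\gamma\eta$, and put $\kappa=\delta/20$. Define
$$o=\mathbf c-6(m+1)\delta\,(1,1),\qquad o_j=o+j(m+1)\delta\mathbf e,\qquad o'_j=o-j\delta\mathbf e,$$
$$U_j\xi=o_j+\delta\xi,\qquad V_j\xi=o_j'-\kappa\delta\xi.$$
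For $0\le a\le m$ let
$$S_{j,a}=U_jA_{j,a}U_j^{-1},\qquad S'_{j,a}=V_jA_{j,a}V_j^{-1}.$$
Both maps have linear part $D_{j,a}$. As $B\to\infty$, they converge uniformly on the unit square to the constants $o_j+a\delta\mathbf e$ and $o'_j-a\kappa\delta\mathbf e$, which we call their *centers*.

All centers lie on the line $o+\mathbb R\mathbf e$. Their coordinates lie between $c-11(m+1)\delta$ and $c-(m+1)\delta$. This proves the last assertion of the theorem.

Choose $B>4$ so large that each map sends the unit square to within $\kappa^2$ of its center, and that
$$(2/(\kappa B))^{k-1}\le B^{-3}.\tag{6}$$
This is possible since $k\ge5$. All the maps are now branching maps, and we let $P'$ be the product of their sources. The "if" directions follow from (4).

For the converse, fix $j$. For $z,z'\in\overline{\mathcal R}(P)$ put
$$d(z,z')=\delta(U_j^{-1}z-V_j^{-1}z')=(z-o_j)+(z'-o_j')/\kappa.$$
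Then $\|d(z,z')\|\le2/\kappa$ and $d(S_{j,a}z,S'_{j,a}z')=D_{j,a}\,d(z,z')$. Suppose that $d=d(z,z')\in\mathcal C$. We show that Theorem 5 applies to both points and selects matching maps. We will use that $h(t\mathbf e)\le-|t|/2$.

First consider $z'$. We have $h(\kappa d)\ge0$, and $\kappa d$ is within $12(m+1)\delta$ of $z'-\mathbf c$. By (3),
$$\|z'-\mathbf c\|\le24(m+1)\delta/\gamma<\eta.$$
So $z'=S'(z'_*)-p'$ as in Theorem 5, and $d(z,S'z'_*)=d+p'/\kappa\in\mathcal C$.

If $y'$ is the center of $S'$, then $\kappa\,d(z,S'z_*')$ is within $2\kappa$ of $y'-o_j'$. Hence $\|y'-o'_j\|\le8\kappa<\delta/2$. The only centers this close to $o'_j$ are those of the maps $S'_{j,a}$. So $S'=S'_{j,a}$ for some $a$.

Next consider $z$. Let $y$ be the center of $S_{j,a}$, for this same $a$. The vector $d(z,S'z'_*)\in\mathcal C$ is within $\kappa$ of $z-y$. As before, (3) gives $\|z-\mathbf c\|<\eta$, so $z=S(z_*)-p$.

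Now $d(Sz_*,S'z'_*)=d+p+p'/\kappa$ lies in $\mathcal C$, and is within $2\kappa$ of the difference between the center of $S$ and $y$. These two centers are therefore less than $\delta/2$ apart, which forces $S=S_{j,a}$.

With $d_*=d(z_*,z'_*)$ we have obtained $D_{j,a}d_*=d+p+p'/\kappa$. Adding coordinates and using Lemma 4(a) gives
$$\|d\|+\|p\|+\|p'\|\le4\|D_{j,a}d_*\|.\tag{7}$$
If $a=0$, the right side is zero. Otherwise $d_*\in\mathcal C$, by (6) and Lemma 4(c), and the right side is at most $4\|d_*\|/B$.

Let $\Lambda$ be the supremum of $\|d(z,z')\|$ over all $z,z'\in\overline{\mathcal R}(P)$ with $d(z,z')\in\mathcal C$. It is finite, and (7) gives $\Lambda\le4\Lambda/B$. Thus $\Lambda=0$, and (7) also gives $p=p'=0$.

Apply this to $z=U_j\xi$ and $z'=V_j\xi$, for which $d=0$. Either $a=0$ and $\xi=0$, or $\xi=A_{j,a}(\xi_*)$ with $a\in\Sigma$, $U_j\xi_*=z_*$ and $V_j\xi_*=z'_*$. Repeating the step produces a finite or infinite word $w$. The successive points are bounded and the maps are contractions, so $\xi=K_j(w)$. If $z\in\mathcal R(P)$, each step reduces the number of samples, so $w$ is finite. $\square$

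## V. Hiding the unknowns

We would like to impose linear equations on several unknown points of $\mathcal R(P)$. A target distribution, however, must specify every output probability. In this section we construct a target that records the right sides of the equations and nothing else about the unknowns.

**Theorem 7.** *Let $c<\mu_0<1$ be rational, and let $E,E'$ be rational matrices with $N$ columns. There are a rational $c/2$-sparse source $P_0$ and an affine map with rational coefficients that assigns to $\alpha^0,\beta^0\in[0,1]^N$ a distribution $Q$ on two alphabets of size $N+7$, such that $\mu(P_0)=\mu(Q)=\mu_0$ and the following holds.*

*If $\mu(P')<\mu_0$ and $P=P_0\otimes P'$, then $Q\in\mathcal S(P)$ if and only if there are $\alpha,\beta$ with*
$$E\alpha=E\alpha^0,\qquad E'\beta=E'\beta^0,\qquad(\alpha_\sigma,\beta_\sigma)\in\mathcal R(P)\ \text{ for all }\sigma.\tag{8}$$
*The same equivalence holds with $\overline{\mathcal S}(P)$ and $\overline{\mathcal R}(P)$.*

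**Proof:** Choose a rational probability vector $\lambda$ on $N+2$ *labels*, with distinct positive entries and $\lambda_{N+1},\lambda_{N+2}>1/3$. Add two unknown points and the equations $\lambda\cdot\alpha=\lambda\cdot\beta=1/3$.

This does not affect solvability, since the new equations can always be met by points $(\alpha_{N+1},0)$ and $(0,\beta_{N+2})$. Extend $\alpha^0,\beta^0$ in this way, and keep the names $E,E'$ for the enlarged matrices.

Let $\Pi$ be the orthogonal projection onto the space of vectors in the row space of $E$ whose entries sum to zero. For a small rational $\epsilon>0$, the matrix $M=\lambda\lambda^T+\epsilon\Pi$ is a symmetric distribution with both marginals $\lambda$. We have $Mv=0$ exactly when $\lambda\cdot v=0$ and $\Pi v=0$. Thus $\ker M=\ker E$. Define $M'$ from $E'$ in the same way.

In $P_0$, Alice receives a question $s$ and a label $\sigma$, and Bob receives a question $t$ and a label $\tau$. The questions lie in $\{0,\dots,4\}$ and have law
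$$W(s,t)=\mu_0\,\omega_s\mathbf 1[s=t]+(1-\mu_0)\,\omega_s\omega_t,$$
where $\omega_0=1-c/2$ and $\omega_s=sc/20$ for $s\ge1$.

In $Q$, each party outputs a question and an answer, and the questions again have law $W$. Alice's answer is a bit of mean $1/3$ if $s=1$, a label of law $\lambda$ if $s=2$, and blank otherwise. Bob's answer is such a bit if $t=3$, such a label if $t=4$, and blank otherwise. Each output alphabet thus has $N+7$ symbols. Given the questions, the answers have these marginals, and the joint laws are as follows.

| $(s,t)$ | Labels in $P_0$ | Answers in $Q$ |
|---|---|---|
| $(1,3)$ | equal, with law $\lambda$ | the bits are never both $1$ |
| $(2,4)$ | equal, with law $\lambda$ | the labels are equal |
| $(1,4)$ | $M$ | $(1,\tau)$ has probability $(M\alpha^0)_\tau$ |
| $(2,3)$ | $M'$ | $(\sigma,1)$ has probability $(M'\beta^0)_\sigma$ |
| other | $\lambda\otimes\lambda$ | at least one answer is blank |

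This defines a distribution $Q$, because $M\alpha^0$ and $M'\beta^0$ lie between $0$ and $\lambda$ and each has sum $1/3$. Calling $s\in\{1,2\}$ and $t\in\{3,4\}$ active shows that $P_0$ is $c/2$-sparse.

To compute $\mu(P_0)$, write a centered function of Alice's symbol as $\phi_1+\phi_2$, where $\phi_1$ depends only on $s$ and $\mathbb E[\phi_2|s]=0$. Write $\chi_1+\chi_2$ similarly for Bob. The mixed covariances vanish, and only pairs of active questions contribute to $\mathbb E\phi_2\chi_2$. By Cauchy–Schwarz,
$$|\mathrm{Cov}(\phi_1+\phi_2,\chi_1+\chi_2)|\le\mu_0\|\phi_1\|_2\|\chi_1\|_2+c\,\|\phi_2\|_2\|\chi_2\|_2.\tag{9}$$
Equal functions of the questions attain correlation $\mu_0$. Hence $\mu(P_0)=\mu_0$, and the same calculation gives $\mu(Q)=\mu_0$.

Suppose that (8) holds, with exclusive pairs $f_\sigma,g_\sigma$. The parties read one fresh sample of $P_0$ and output its questions. A party who must answer with a label gives the label received. A party who must answer with a bit gives $1$ with probability $f_\sigma$ or $g_\tau$, evaluated on the other samples. The result is $Q$. The output law of this protocol is affine in $(\alpha,\beta)$, which gives the same implication for the closures.

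Conversely, take a sequence of protocols whose output laws tend to $Q$. If $Q\in\mathcal S(P)$, take a constant sequence, so that all error terms below vanish. Treat the samples of $P_0$, those of $P'$, and the private randomness as separate coordinates.

We first show that the output questions $\hat s,\hat t$ are those of one sample. For each $v\in\{0,\dots,4\}$, the correlation coefficient of $\mathbf 1[\hat s=v]$ and $\mathbf 1[\hat t=v]$ tends to $\mu_0$. By Lemma 1, these indicators are close to functions of one coordinate $i(v)$. It must be a sample of $P_0$, and by (9) they are close to functions of its questions. Being Boolean, they are close to indicators of nonempty sets of questions.

The events $\hat s=v$ are disjoint, whereas events about different samples are independent. So eventually all $i(v)$ equal one index $i$, and Alice's five sets are disjoint. They are therefore singletons. The same holds for Bob. Since the $\omega_v$ are distinct,
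$$\Pr[(\hat s,\hat t)\ne(s_i,t_i)]\to0.$$
We may thus read the last column of the table, up to $o(1)$, as conditioned on the true questions of sample $i$.

Next we show that the reported labels are the true ones. Condition on questions $(2,4)$ and common label $\sigma$. The answers agree with probability $1-o(1)$. If $\phi,\chi$ are the indicators that they take a given value, then data processing for the remaining coordinates gives
$$\mathbb E(\phi-\chi)^2\ge(1-\mu_0)(\mathrm{Var}\phi+\mathrm{Var}\chi).$$
So both answers equal a fixed label $\pi(\sigma)$ with probability $1-o(1)$. Eventually $\pi$ preserves $\lambda$, whose entries are distinct and positive, so $\pi$ is the identity. Given a party's own symbol in sample $i$, the law of that party's output does not depend on the other symbol. Hence the reported labels are also correct, up to $o(1)$, on questions $(1,4)$ and $(2,3)$.

Finally, let $f_\sigma$ be the probability that Alice outputs question $1$ and answer $1$ when her symbol in sample $i$ is $(1,\sigma)$, as a function of her other samples. Define $g_\sigma$ likewise using question $3$. Put $\alpha_\sigma=\mathbb Ef_\sigma$ and $\beta_\sigma=\mathbb Eg_\sigma$. The first, third and fourth rows of the table give
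$$\mathbb Ef_\sigma g_\sigma\to0,\qquad M\alpha\to M\alpha^0,\qquad M'\beta\to M'\beta^0.$$
In the exact case this is (8). Otherwise, pass to a subsequence on which $\alpha,\beta$ converge and apply Lemma 2. $\square$

## VI. Undecidability

We use the textbook reduction to Post's correspondence problem [16, Section 5.2], keeping track of infinite solutions. Machines $T$ are run on the empty input and may accept, reject or run forever.

**Lemma 8.** *There are a fixed set of tiles, with words of lengths between $1$ and $3$, and a computable map from Turing machines $T$ to nonempty words $u$, such that the equation*
$$\mathrm{top}(w)=u\,\mathrm{bot}(w)\tag{10}$$
*has a finite solution if and only if $T$ accepts, and has a finite or infinite solution if and only if $T$ does not reject.*

**Proof:** Fix a deterministic one-tape universal machine that never moves off the left end of its tape. Let $u$ be its initial configuration on input $T$, followed by a separator $\#$. Writing tiles as (top, bottom), take:

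- $(x,x)$ for each tape symbol $x$, together with $(\#,\#)$ and $(\#,\sqcup\#)$, where $\sqcup$ is the blank;
- $(qx,yq')$ for each right move $(q,x)\mapsto(q',y)$;
- $(zqx,q'zy)$ for each left move $(q,x)\mapsto(q',y)$ and each tape symbol $z$;
- $(xq_{\rm acc},q_{\rm acc})$ and $(q_{\rm acc}x,q_{\rm acc})$ for each tape symbol $x$, and $(q_{\rm acc}\#\#,\#)$.

Suppose that the unmatched part of the right side of (10) is $C\#$, for a nonaccepting configuration $C$. The next top words must spell $C\#$. Their bottom words then spell the next configuration, possibly with an extra blank, followed by $\#$. So no match can finish before acceptance.

No top word contains the rejecting state, so rejection excludes every solution. An endless computation gives an infinite solution. After acceptance, the last group of tiles erases the tape and finishes the match. $\square$

**Theorem 9.** *For every rational $0<\mu_0<1$ there are a finite distribution $P$ with rational entries and a computable map from Turing machines $T$ to rational $16\times16$ distributions $Q_T$, such that $\mu(P)=\mu(Q_T)=\mu_0$ and:*

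*(a) $Q_T\in\mathcal S(P)$ if and only if $T$ accepts.*

*(b) $Q_T\in\overline{\mathcal S}(P)$ if and only if $T$ does not reject.*

**Proof:** Choose $k\ge5$ with $6c<\mu_0$. To the tiles of Lemma 8 add a last tile, numbered $m$, with top word $\natural$ and bottom word $\#\#$, where $\natural$ is a new letter. This tile lets the input enter through constant terms only. Apply Theorem 6 to obtain $B$, $P'$, $U_j$ and $V_j$. Note that $\mu(P')\le6c<\mu_0$.

Given $T$, let $u$ be its word and let $\ell=|u|$. Write $m^\ell$ for the word consisting of $\ell$ copies of tile $m$, and put
$$x_T=B\,\mathrm{val}(m^\ell),\qquad y_T=\mathrm{val}(\#^{2\ell})-\mathrm{val}(\natural^\ell)-B^{-\ell}\mathrm{val}(u).$$
A word $w$ begins with $m^\ell$ if and only if $B\,\mathrm{val}(w)\ge x_T$. For $w=m^\ell w'$ we have
$$\mathrm{val}(\mathrm{bot}(w))-\mathrm{val}(\mathrm{top}(w))=y_T+B^{-\ell}\big[\mathrm{val}(u\,\mathrm{bot}(w'))-\mathrm{val}(\mathrm{top}(w'))\big].\tag{11}$$

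Consider nine unknown points $z_1,\dots,z_4,z_1',\dots,z_4',z''$ of $\mathcal R(P)$. Write $U_j^{-1}z_j=(\xi_j,\zeta_j)$, and let $\theta$ be the first coordinate of $z''$. Impose the equations
$$U_j^{-1}z_j=V_j^{-1}z_j'\quad(1\le j\le4),$$
$$\xi_1=\xi_2=\xi_3=\xi_4=x_T+(m+1)\theta,\qquad(\zeta_1-\zeta_2)-(\zeta_3-\zeta_4)=y_T.$$

By Theorem 6, the first line says that each $(\xi_j,\zeta_j)$ is $K_j$ of a finite word. The equations for the $\xi_j$ say that these are one word $w=m^\ell w'$. Every such word is allowed, since $B\,\mathrm{val}(w)<m+1$ and we may take $z''=(\theta,0)$.

By (5) and (11), the last equation says that $w'$ solves (10). Such a solution cannot use the added tile, because $\natural$ never occurs on the right side of (10). So the system is solvable in $\mathcal R(P)$ exactly when $T$ accepts. The same argument shows that it is solvable in $\overline{\mathcal R}(P)$ exactly when $T$ does not reject. This holds for $P=P_0\otimes P'$ with any $c/2$-sparse $P_0$.

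Each scalar equation involves only first coordinates or only second coordinates, and only the constant terms depend on $T$. We obtain a rational solution in the unit square, not necessarily in $\mathcal R(P)$, by taking
$$\xi_j=x_T,\qquad\zeta_1=y_T,\qquad\zeta_2=\zeta_3=\zeta_4=0,\qquad z''=0.$$
Here we use $|x_T|,|y_T|\le m+1$ and the last assertion of Theorem 6.

The system therefore has the form (8), with $N=9$, fixed matrices $E,E'$, and vectors $\alpha^0,\beta^0$ computable from $T$. Theorem 7 supplies a source $P_0$ independent of $T$, and the required targets on alphabets of size $16$. $\square$

**Corollary 10.** *Fix the source $P$ of Theorem 9, and consider rational $16\times16$ targets $Q$.*

*(a) Membership in $\mathcal S(P)$ is undecidable, and so is membership in $\overline{\mathcal S}(P)$.*

*(b) No total computable function of $Q$ bounds the number of copies needed to generate $Q\in\mathcal S(P)$ exactly.*

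*(c) If a procedure halts only on targets outside $\mathcal S(P)$, then there is a target $Q\notin\mathcal S(P)$, with $\mu(Q)=\mu(P)$, on which it does not halt.*

**Proof:** (a) Acceptance and rejection of Turing machines are both undecidable.

(b) For fixed $n$, the existence of suitable stochastic maps is a first-order statement about real numbers, and is decidable by Tarski's theorem. A computable bound on $n$ would thus contradict (a).

(c) Otherwise, running the procedure on the targets $Q_T$ would enumerate the machines that do not accept. $\square$

## VII. Concluding remarks

We showed that the necessary condition of [1] has no effective completion. Consider any effectively listed family of computable correlation measures, each satisfying data processing and taking the same value on many copies. One can search this family for a violated inequality. By Corollary 10(c), some target satisfies all the inequalities and still cannot be generated exactly. This happens for a fixed classical source, whose maximal correlation can be as small as we like, and four output bits per party.

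The result cannot be strengthened to hold with a fixed positive error gap, because of the algorithm of [7]. Our source has a large alphabet, which we made no attempt to reduce, and the proof depends on its zero entries. It would be interesting to know whether the problem without a gap is decidable for sources of full support, and in particular for a pair of noisy bits or a noisy Bell state.
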